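\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\mm}{\mathsf m}
\newcommand{\W}{\mathbb W_1}
\newcommand{\T}{\mathrm T}
\newcommand{\B}{\mathrm B}
\newcommand{\dd}{\mathrm d}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\KR}{\mathrm{KR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
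\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Area}{Area}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[The sample space sets the threshold]{The sample space sets the convergence threshold of closed loop splitting dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study second order forward-backward dynamics for monotone inclusions with decision-dependent distributions in a Hilbert space. Their convergence theory requires the ratio $\rho$ between the strength of the feedback and the modulus of monotonicity to be less than $1$. We show that the true threshold is a metric invariant $\rho_\star(\Xi)\in[1,2]$ of the sample space $\Xi$. Below it, under explicit conditions on the parameters, every bounded trajectory converges strongly to an equilibrium, although equilibria need not be unique. Above it, periodic trajectories can occur whatever the damping. The threshold is $2$ for binary data, $4/\pi$ for real-valued data, $2/\sqrt3$ for categorical data with at least three labels, and $1$ for Euclidean data of dimension at least two. Below the threshold we also obtain a dimension-free complexity bound for computing approximate equilibria.
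\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and motivation}
Let $\cH$ be a real Hilbert space and $(\Xi,\mathsf d)$ a complete separable metric space with at least two points. Each decision $x\in\cH$ induces a probability measure $\mm_x$ on $\Xi$. An \emph{equilibrium} is a point $\bar x$ such that
\begin{equation}\tag{MI}\label{eq:MI}
0\in A(\bar x)+\B_{\mm_{\bar x}}(\bar x),\qquad\text{where }\ \B_{\mm}(x):=\mathbb E_{\xi\sim\mm}[B(x,\xi)].
\end{equation}
Here $A$ is maximally monotone and $B(\cdot,\xi)$ is cocoercive. When $A$ is a subdifferential and $B$ is the gradient of a loss, equilibria are the performatively stable points of \cite{Perdomo}.

Si, Ennaji and Fadili \cite{SEF} proposed to solve \eqref{eq:MI} by following the system
\begin{equation}\tag{split-DIN}\label{eq:DIN}
\ddot x(t)+\nu\dot x(t)+\T_{\lambda,\gamma}(x(t))+\omega\frac{\dd}{\dd t}\T_{\lambda,\gamma}(x(t))=0,
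\end{equation}
where $\lambda,\gamma,\nu>0$, $\omega\ge0$ and, with $J_{\gamma A}=(\Id+\gamma A)^{-1}$,
\[
\T_{\lambda,\gamma}:=\frac1\lambda(\Id-S),\qquad S(x):=J_{\gamma A}\bigl(x-\gamma\B_{\mm_x}(x)\bigr).
\]
Suppose that $A$ is $\mu$-strongly monotone, that $B(x,\cdot)$ is $\beta$-Lipschitz, and that $x\mapsto\mm_x$ is $\tau$-Lipschitz for the Wasserstein distance $\W$. The analysis of \cite{SEF}, like those of \cite{Perdomo,DX,EFA}, takes place in the regime
\[
\rho:=\frac{\beta\tau}{\mu}<1,
\]
in which $S$ is a strict contraction.

\subsection{Presentation of the problem}
The sample space is arbitrary in \cite{SEF}, and it plays no role in the results. At first sight it cannot play one, since two data points already cause trouble as soon as $\rho>1$.

\begin{example}\label{ex:two}
Let $\cH=\R$, $\Xi=\{0,1\}$, $A=\mu\Id$ and $\rho>1$. Let $\mm_x$ be the Bernoulli law with mean $\frac12+\tau P(x)$, where $P$ is the projection onto $[-\frac1{2\tau},\frac1{2\tau}]$. For $B(x,\xi)=\beta(\frac12-\xi)$ there are three equilibria, $0$ and $\pm\frac\rho{2\tau}$. For $B(x,\xi)=\beta(\xi-\frac12)$, repeated minimization is the iteration of $x\mapsto-\rho P(x)$, which has a cycle of length two.
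\end{example}

Neither phenomenon prevents a trajectory of \eqref{eq:DIN} from converging to \emph{some} equilibrium. We therefore ask:
\begin{center}
\emph{Up to which value of $\rho$ does \eqref{eq:DIN} converge, and does this value depend on $\Xi$?}
\end{center}
A sustained oscillation in continuous time needs two directions. The feedback passes through measures on $\Xi$, and these may be unable to carry two directions at full strength. The following constant measures the loss. The normed space $\cM(\Xi)$ of signed measures of zero mass is recalled in Section~\ref{sec:prelim}.

\begin{definition}[Feedback constant]\label{def:kappa}
An \emph{admissible pair} consists of a linear map $v\mapsto\sigma_v$ from $\R^2$ to $\cM(\Xi)$ with $\|\sigma_v\|_{\KR}\le\|v\|$, and a $1$-Lipschitz map $b:\Xi\to\R^2$. Its \emph{feedback matrix} $E\in\R^{2\times2}$ is defined by $Ev=\int b\,\dd\sigma_v$. We set
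\[
\kappa(\Xi):=\tfrac12\sup\{\tr E:\ E\text{ is a feedback matrix}\},\qquad \rho_\star(\Xi):=1/\kappa(\Xi).
\]
\end{definition}

\subsection{Contributions and related works}\mbox{}

\smallskip\noindent\textbf{Related works.}
\textit{Decision-dependent distributions.} The condition $\rho<1$ comes from \cite{Perdomo}. It also governs the stochastic methods of \cite{DX} and the continuous-time results of \cite{EFA,SEF}. Beyond it, Anagnostides et al.\ \cite{ACPSY} prove that computing an $\varepsilon$-stable point is PPAD-hard, and needs a number of queries exponential in the dimension, already for $\rho=1+O(\varepsilon)$. They observe that this matches the range that is tractable by \cite{Diak}. In their hard instances the data have the same dimension as the decision. Farina and Perdomo \cite{FP} avoid sensitivity conditions by allowing mixtures of decisions, whereas our equilibria are single decisions.

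\textit{Inertial splitting dynamics.} Without feedback, \eqref{eq:DIN} was introduced, with vanishing damping, by Bo\c t and Hulett \cite{BH}. Lower bounds on $\lambda\nu^2$, such as the one we use, are the usual price of non-potential operators \cite{AM}.

\textit{Contraction of areas.} Smith \cite{Smith} and Li and Muldowney \cite{LM93,LM95} showed that bounded trajectories of a $C^1$ flow in $\R^d$ converge if the flow contracts two-dimensional areas. See \cite{Ani} for attractors in metric spaces. The closest result to the one we need is \cite[Proposition~3.3]{BR}, which treats Lipschitz fields in $\R^d$ by means of Stokes' formula. Two devices used in our appendix appear there: integrating the vector field itself along an orbit, and integrating a form that vanishes on one part of the orbit. Our version is quantitative and requires no compactness.

\textit{Geometry of normed spaces.} The number $4/\pi$ is the projection constant of the Euclidean plane \cite{Grunbaum}, and \eqref{eq:HS} below is a form of the rank two positive semidefinite Grothendieck inequality \cite{BOV}. We include the short proofs of the inequalities we use. We are not aware of an earlier link between such constants and decision-dependent dynamics.

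\smallskip\noindent\textbf{Contributions.}
We prove that, for every sample space, $\rho_\star(\Xi)$ is the convergence threshold of \eqref{eq:DIN}.
\begin{itemize}
\item If $\rho<\rho_\star(\Xi)$, then under explicit conditions on the step size and the friction, every bounded trajectory converges strongly to an equilibrium (Theorem~\ref{thm:conv}). If $\dom A$ or $\Xi$ is bounded, all trajectories converge, and in particular an equilibrium exists.
\item If $\rho>\rho_\star(\Xi)$, then for every small step size and every choice of $\lambda,\nu,\omega$, some planar problem has a periodic trajectory (Theorem~\ref{thm:sharp}).
\item We compute $\rho_\star$ for the usual types of data (Proposition~\ref{prop:kappa} and Table~\ref{tab:summary}).
\item Below the threshold, on a bounded domain, a relaxed forward-backward method finds a point with $\|x-S(x)\|\le\varepsilon$ in $O(\varepsilon^{-2})$ steps, independently of the dimension (Corollary~\ref{cor:algo}). For real-valued data, the query lower bound of \cite{ACPSY} therefore cannot hold for any fixed $\rho<4/\pi$.
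\end{itemize}
We do not treat the borderline case $\rho=\rho_\star(\Xi)$.

\smallskip\noindent\textbf{Organization of the paper.}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:kappa} computes $\kappa$ and relates it to the map $S$. Sections~\ref{sec:conv} and~\ref{sec:sharp} treat the two sides of the threshold. The appendix contains the results on flows that contract areas.

\begin{table}[ht]
\centering
\caption{The convergence threshold for the usual sample spaces.}\label{tab:summary}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lcc@{}}
\toprule
\textbf{Sample space $\Xi$} & $\kappa(\Xi)$ & $\rho_\star(\Xi)$\\
\midrule
Two points & $1/2$ & $2$\\
$n+1$ points of $\R$ & $\frac n2\sin\frac\pi{2n}$ & $2,\ \sqrt2,\ 4/3,\ \dots$\\
Infinite subset of $\R$ & $\pi/4$ & $4/\pi\approx1.273$\\
At least three labels, discrete metric & $\sqrt3/2$ & $2/\sqrt3\approx1.155$\\
Subset of $\R^d$ with nonempty interior, $d\ge2$ & $1$ & $1$\\
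\bottomrule
\end{tabular}
\end{table}

\section{Notation and preliminary results}\label{sec:prelim}

The spaces $\R^d$ are Euclidean, $e_\phi:=(\cos\phi,\sin\phi)^\top$, and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm.

\subsection{Wasserstein distance}
Let $\cM(\Xi)$ be the space of finite signed Borel measures on $\Xi$ with total mass zero and finite first moment. It carries the Kantorovich--Rubinstein norm
\[
\|\sigma\|_{\KR}:=\sup\Bigl\{\int h\,\dd\sigma:\ h:\Xi\to\R,\ \Lip(h)\le1\Bigr\},
\]
and $\W(\mm,\mm')=\|\mm-\mm'\|_{\KR}$. Finitely supported measures are dense in $\cM(\Xi)$, by \cite[Theorem~6.18]{Villani}.

\subsection{Lipschitz surfaces}
A \emph{surface} in a Hilbert space $\cZ$ is a Lipschitz map $\varphi:Q\to\cZ$ defined on a compact rectangle $Q\subset\R^2$. Lipschitz maps from $\R^d$ to a Hilbert space are differentiable almost everywhere, so we may set
\[
\Area(\varphi):=\int_Q\|\partial_1\varphi\wedge\partial_2\varphi\|,\qquad \|u\wedge v\|^2=\|u\|^2\|v\|^2-\ip uv^2 .
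\]
A Lipschitz vector field $F:\cZ\to\cZ$, with flow $(\Phi_t)$, \emph{contracts areas at rate} $c>0$ if $\Area(\Phi_t\circ\varphi)\le e^{-ct}\Area(\varphi)$ for every surface $\varphi$ and every $t\ge0$.

\subsection{Standing assumptions}
The constants $\mu,\beta,\theta,\tau$ below are positive.

\begin{assumption}\label{as:A}
The operator $A:\cH\rightrightarrows\cH$ is maximally monotone and $\mu$-strongly monotone.
\end{assumption}

\begin{assumption}\label{as:B}
For each $x\in\cH$, the map $B(x,\cdot):\Xi\to\cH$ is $\beta$-Lipschitz, and $B(\cdot,\xi)$ is $\theta$-cocoercive for $\mm_x$-almost every $\xi$.
\end{assumption}

\begin{assumption}\label{as:m}
The measures $\mm_x$ have finite first moments, and $\W(\mm_x,\mm_y)\le\tau\|x-y\|$ for all $x,y\in\cH$.
\end{assumption}

We always take $\gamma\in(0,2\theta)$. By Jensen's inequality each $\B_{\mm_y}$ is $\theta$-cocoercive, so $\Id-\gamma\B_{\mm_y}$ is nonexpansive. The resolvent $J_{\gamma A}$ is $(1+\gamma\mu)^{-1}$-Lipschitz. Testing against unit vectors gives $\|\B_{\mm_y}(x)-\B_{\mm_{y'}}(x)\|\le\beta\W(\mm_y,\mm_{y'})$. Therefore
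\begin{equation}\label{eq:LipS}
\Lip(S)\le\frac{1+\gamma\beta\tau}{1+\gamma\mu}.
\end{equation}
The fixed points of $S$ are exactly the equilibria.

\subsection{Reformulation as a first order system}
Set $\eta:=1-\omega\nu$ and $k:=\max\{1,|\eta|\}^{1/2}$, so that $|\eta|/k\le k$. We use the variables
\[
w:=-\frac1{k\nu}\bigl(\dot x+\omega\T_{\lambda,\gamma}(x)\bigr),\qquad p:=x-kw,\qquad z:=(p,w)\in\cH\times\cH,
\]
with $\|z\|^2=\|p\|^2+\|w\|^2$. Then \eqref{eq:DIN} is equivalent to $\lambda\nu\,\dot z=F(z)$, where
\begin{equation}\label{eq:F}
F(p,w):=\Bigl(-(x-S(x)),\ -\lambda\nu^2w+\frac\eta k(x-S(x))\Bigr),\qquad x=p+kw .
\end{equation}
The field $F$ is Lipschitz. Hence, for any value of $\rho$, each initial position and velocity determine a unique global trajectory, with $x$ and $\dot x$ locally absolutely continuous.

\section{The feedback constant of the sample space}\label{sec:kappa}

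\subsection{Preparatory results}
A feedback matrix has operator norm at most $1$. Admissibility is preserved when $\sigma$ and $b$ are composed with orthogonal maps. Hence, if $s_1,s_2$ are the singular values of a feedback matrix, then $\diag(s_1,s_2)$ is also a feedback matrix, and
\begin{equation}\label{eq:sv}
s_1,s_2\le1,\qquad s_1+s_2\le2\kappa(\Xi).
\end{equation}
For $\xi\ne\xi'$, the pair $\sigma_v=v_1(\delta_\xi-\delta_{\xi'})/\mathsf d(\xi,\xi')$, $b=(\mathsf d(\cdot,\xi'),0)$ has $\tr E=1$. Thus $\frac12\le\kappa(\Xi)\le1$.

Every feedback matrix is a limit of feedback matrices for which all the $\sigma_v$ are carried by one finite set. To see this, approximate $\sigma$ on the two basis vectors and divide by a factor close to $1$. It therefore suffices to prove upper bounds for finitely supported pairs.

\begin{proposition}[Values of the feedback constant]\label{prop:kappa}\mbox{}
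\begin{enumerate}[(i)]
\item If $\Xi\subset\R$ has $n+1$ points, then $\kappa(\Xi)=\frac n2\sin\frac\pi{2n}$. If $\Xi\subset\R$ is infinite, then $\kappa(\Xi)=\frac\pi4$. In both cases the singular values of every feedback matrix satisfy
\begin{equation}\label{eq:HS}
s_1^2+s_2^2\le2(\pi/4)^2 .
\end{equation}
\item If $\Xi$ has at least three points and all nonzero distances equal $1$, then $\kappa(\Xi)=\frac{\sqrt3}2$.
\item If $\Xi\subset\R^d$, $d\ge2$, has nonempty interior, then $\kappa(\Xi)=1$.
\item If $\Xi$ is any finite metric space, then $\kappa(\Xi)<1$.
\end{enumerate}
In cases (i)--(iii), except when $\Xi$ has two points, $\kappa(\Xi)\Id$ is a limit of feedback matrices.
\end{proposition}

\begin{proof}
(i) If $\sigma$ is carried by $\xi_0<\dots<\xi_n$, there are vectors $g_j\in\R^2$ such that
\[
\sigma_v=\sum_{j=1}^n\ip{g_j}v\,\frac{\delta_{\xi_j}-\delta_{\xi_{j-1}}}{\xi_j-\xi_{j-1}} .
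\]
By linear interpolation, the slopes of a $1$-Lipschitz map on the successive gaps can be chosen freely in the unit ball. Hence $\|\sigma_v\|_{\KR}=\sum_j|\ip{g_j}v|$, and the corresponding feedback matrices are exactly the matrices
\begin{equation}\label{eq:line}
E=\sum_ju_jg_j^\top,\qquad\text{with }\ \|u_j\|\le1\ \text{ and }\ \sum_j|\ip{g_j}v|\le\|v\|\ \text{ for all }v .
\end{equation}
The last condition means that $\|\sum_jt_jg_j\|\le1$ whenever all $|t_j|\le1$.

Cut the circle into $2n$ arcs, of lengths $\alpha_i\in[0,\pi]$, inside which no $\ip{g_j}{e_\phi}$ changes sign. On the $i$th arc, $\sum_j|\ip{g_j}{e_\phi}|=\ip{c_i}{e_\phi}$ for some $c_i=\sum_j\pm g_j$, and $\|c_i\|\le1$. By concavity of the sine,
\[
4\tr E\le4\sum_j\|g_j\|=\int_0^{2\pi}\sum_j|\ip{g_j}{e_\phi}|\,\dd\phi\le\sum_{i=1}^{2n}2\sin\frac{\alpha_i}2\le4n\sin\frac\pi{2n}.
\]
For equality, take $u_j=e_{j\pi/n}$ and $g_j=\sin(\frac\pi{2n})u_j$. This choice is admissible because $\sum_j[-g_j,g_j]$ is a regular $2n$-gon inscribed in the unit circle (a diameter if $n=1$). For $n\ge2$ it gives $E=\frac n2\sin(\frac\pi{2n})\Id$. These values increase to $\pi/4$, which settles the infinite case.

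To prove \eqref{eq:HS}, put $c(\phi):=\sum_j\|u_j\|\sgn(\ip{u_j}{e_\phi})\,g_j$. Then $\|c(\phi)\|\le1$, and
\[
\frac1{2\pi}\int_0^{2\pi}e_\phi\,c(\phi)^\top\dd\phi=\frac2\pi E .
\]
Bessel's inequality for the orthonormal functions $\sqrt2\cos$ and $\sqrt2\sin$ gives $\frac8{\pi^2}\|E\|_{\HS}^2\le1$.

(ii) Write $\sigma_v=\sum_i\ip{g_i}v\delta_{\xi_i}$, with $\sum_ig_i=0$. For the discrete metric, $\|\sigma_v\|_{\KR}=\frac12\sum_i|\ip{g_i}v|$. The range of $b$ has diameter at most $1$. By P\'al's theorem \cite{Pal}, every such planar set lies in a regular hexagon of side $1/\sqrt3$. After translating $b$, which does not change $E$, this hexagon is $\frac1{2\sqrt3}\sum_{l=1}^3[-u_l,u_l]$, where $u_1,u_2,u_3$ are unit vectors with sum zero. Therefore
\[
\tr E=\sum_i\ip{b(\xi_i)}{g_i}\le\frac1{2\sqrt3}\sum_{l=1}^3\sum_i|\ip{g_i}{u_l}|\le\sqrt3 .
\]
Conversely, choose three points, put $g_l=u_l$ and $b(\xi_l)=u_l/\sqrt3$, and let $b=0$ elsewhere. The three numbers $\ip{u_l}v$ have sum zero, so $\frac12\sum_l|\ip{u_l}v|=\max_l|\ip{u_l}v|\le\|v\|$. The pair is admissible, and $E=\frac{\sqrt3}2\Id$.

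(iii) Let $\varrho$ be a smooth probability density with compact support in the interior of $\Xi$. Take $\sigma_v=-(v_1\partial_1\varrho+v_2\partial_2\varrho)\,\dd\xi$, and let $b$ be the projection onto the first two coordinates. Integration by parts shows that the pair is admissible and that $E=\Id$.

(iv) By compactness the supremum defining $\kappa$ is attained. If $\tr E=2$, then $E=\Id$, and so $\|\sigma_v\|_{\KR}=\|v\|$ for all $v$. This is impossible, since the unit ball of $\cM(\Xi)$ is a polytope.
\end{proof}

\subsection{The forward-backward map along surfaces}
When $\rho>1$, the map $S$ may expand distances. The next lemma limits how much it can expand two orthogonal directions at once. Write $\kappa=\kappa(\Xi)$, and let $q$ be given by either of the formulas
\begin{equation}\label{eq:q}
q=\frac{\sqrt{1+2\kappa\gamma\beta\tau+(\gamma\beta\tau)^2}}{1+\gamma\mu},\qquad\text{or, if }\Xi\subset\R,\qquad q=\frac{1+\frac\pi4\gamma\beta\tau}{1+\gamma\mu}.
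\end{equation}
In both cases \eqref{eq:LipS} gives $\Lip(S)\le\sqrt2\,q$.

\begin{lemma}\label{lem:planes}
Suppose that Assumptions~\ref{as:A}--\ref{as:m} hold, and let $\varphi:Q\to\cH$ be a surface. For almost every $a\in Q$ there is a linear operator $M$ on $\cH$ such that
\[
D(S\circ\varphi)(a)=M\,D\varphi(a)\qquad\text{and}\qquad\|M\|_{\HS}^2\le2q^2 .
\]
\end{lemma}

\begin{proof}
Put $G(x,y):=x-\gamma\B_{\mm_y}(x)$, $U(x):=G(x,x)$ and $\bar q:=(1+\gamma\mu)q$. In the first two steps, $\Pi\subset\cH$ is an affine plane, identified isometrically with $\R^2$, and all derivatives are taken along $\Pi$.

\textbf{Step 1: off the diagonal.} The map $G$ is Lipschitz on $\Pi\times\Pi$, hence differentiable almost everywhere. Let $(x,y)$ be a point of differentiability. Then $\|D_xG\|\le1$. Moreover $D_yG=\gamma\beta\tau E$, where $E:\R^2\to\cH$ is the derivative at $y$ of
\[
y'\mapsto\frac1\tau\int b\,\dd\mm_{y'},\qquad b:=-\frac1\beta B(x,\cdot).
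\]
For $\delta>0$, define elements of $\cM(\Xi)$ by
\[
\sigma^\delta_v:=\frac1{\pi\delta\tau}\int_0^{2\pi}\ip{e_\phi}v\,\mm_{y+\delta e_\phi}\,\dd\phi .
\]
For $v=(1,0)^\top$, pairing $\phi$ with $\pi-\phi$ gives
\[
\|\sigma_v^\delta\|_{\KR}\le\frac1{\pi\delta\tau}\int_{-\pi/2}^{\pi/2}\cos\phi\;\W(\mm_{y+\delta e_\phi},\mm_{y+\delta e_{\pi-\phi}})\,\dd\phi\le\frac2\pi\int_{-\pi/2}^{\pi/2}\cos^2\phi\,\dd\phi=1 .
\]
The same computation applies to every unit vector $v$. Let $P$ be the orthogonal projection onto a two-dimensional subspace containing the range of $E$. The pair $(\sigma^\delta,Pb)$ is admissible, and as $\delta\to0$,
\[
\int Pb\,\dd\sigma^\delta_v\longrightarrow\frac1\pi\int_0^{2\pi}\ip{e_\phi}v\,Ee_\phi\,\dd\phi=Ev .
\]
The singular values of $E$ therefore satisfy \eqref{eq:sv}, and also \eqref{eq:HS} if $\Xi\subset\R$. Computing in a basis of right singular vectors of $E$, we obtain for both values of $q$
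\begin{equation}\label{eq:G}
\|D_xG+D_yG\|_{\HS}^2\le(1+\gamma\beta\tau s_1)^2+(1+\gamma\beta\tau s_2)^2\le2\bar q^2 .
\end{equation}

\textbf{Step 2: on the diagonal.} For $h\in\R^2$, put $U_h(x):=G(x,x+h)$. By \eqref{eq:G} and Fubini's theorem, for almost every $h$ we have $\|DU_h\|_{\HS}\le\sqrt2\,\bar q$ almost everywhere on $\Pi$. The same bound then holds for the mean of $DU_h$ over the disc with center $x$ and radius $\delta$. By the divergence theorem, this mean is the operator
\[
v\mapsto\frac1{\pi\delta}\int_0^{2\pi}\ip{e_\phi}v\,U_h(x+\delta e_\phi)\,\dd\phi .
\]
Let $h\to0$ and then $\delta\to0$. We find that $\|DU(x)\|_{\HS}\le\sqrt2\,\bar q$ at \emph{every} point where $U|_\Pi$ is differentiable.

\textbf{Step 3: conclusion.} For almost every $a$, the maps $\varphi$, $U\circ\varphi$ and $S\circ\varphi$ are differentiable at $a$. Let $V$ be the range of $D\varphi(a)$. Since $U$ and $S$ are Lipschitz, their restrictions to $\varphi(a)+V$ are differentiable at $\varphi(a)$, and the chain rule holds. Let $M$ be the derivative of $S$ along $V$, extended by zero on $V^\perp$. If $\dim V\le1$, then $\|M\|_{\HS}\le\Lip(S)\le\sqrt2\,q$. If $\dim V=2$, then $S=J_{\gamma A}\circ U$ gives $\|Mv\|\le\|DU(\varphi(a))v\|/(1+\gamma\mu)$ for $v\in V$, and Step~2 concludes.
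\end{proof}

\section{Asymptotic convergence analysis below the threshold}\label{sec:conv}

We can now state the convergence result.

\begin{theorem}\label{thm:conv}
Suppose that Assumptions~\ref{as:A}--\ref{as:m} hold and let $\gamma\in(0,2\theta)$. Assume that either
\begin{equation}\tag{H$_1$}\label{eq:H1}
\rho<\rho_\star(\Xi)\qquad\text{and}\qquad\gamma\mu(\rho^2-1)<2\Bigl(1-\frac\rho{\rho_\star(\Xi)}\Bigr),
\end{equation}
or
\begin{equation}\tag{H$_2$}\label{eq:H2}
\Xi\subset\R\qquad\text{and}\qquad\rho<4/\pi .
\end{equation}
Let $x$ be a trajectory of \eqref{eq:DIN} with
\begin{equation}\label{eq:friction}
\lambda\nu^2\ge5\max\{1,\omega\nu-1\}.
\end{equation}
\begin{enumerate}[(i)]
\item \textup{(Strong convergence).} Either $\|x(t)\|+\|\dot x(t)\|\to\infty$, or there is an equilibrium $\bar x$ such that, as $t\to\infty$,
\[
\|x(t)-\bar x\|\to0,\qquad\|\dot x(t)\|\to0,\qquad\W(\mm_{x(t)},\mm_{\bar x})\to0 .
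\]
\item \textup{(Integral estimate).} In the second case, $\int_{t_0}^\infty\bigl(\|\dot x(t)\|^2+\|\T_{\lambda,\gamma}(x(t))\|^2\bigr)\dd t<\infty$.
\item \textup{(Global convergence).} If $\dom A$ is bounded, or if $\sup_y\W(\mm_y,\mm_0)<\infty$, only the second case occurs. In particular, \eqref{eq:MI} then has a solution.
\end{enumerate}
\end{theorem}

\begin{remark}
For any $\rho<\rho_\star(\Xi)$, the second inequality in \eqref{eq:H1} holds when $\gamma$ is small. Condition \eqref{eq:friction} does not depend on the data, and its constant is not optimized. In view of Example~\ref{ex:two}, the proof cannot rest on an energy that drives every trajectory to one prescribed equilibrium.
\end{remark}

\begin{proof}
Conditions \eqref{eq:H1} and \eqref{eq:H2} give $q<1$ for the first and the second formula in \eqref{eq:q}, respectively. Condition \eqref{eq:friction} reads $\lambda\nu^2\ge5k^2$.

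\textbf{Contraction of areas.} Let $\varphi$ be a surface in $\cH\times\cH$. Apply Lemma~\ref{lem:planes} to its image under $(p,w)\mapsto p+kw$. At almost every point, the field \eqref{eq:F} satisfies $D(F\circ\varphi)=\cL\,D\varphi$, where
\[
\cL(p,w)=\Bigl(-N(p+kw),\ -\lambda\nu^2w+\frac\eta kN(p+kw)\Bigr),\qquad N=\Id-M,\quad\|M\|_{\HS}^2\le2q^2 .
\]
In particular $\|N\|\le1+\sqrt2<\frac52$. For $z=(p,w)$ we have
\[
-\ip{\cL z}z=\ip p{Np}+k\ip{N^*p}w-\frac\eta k\ip{Np}w-\eta\ip w{Nw}+\lambda\nu^2\|w\|^2 .
\]
We rewrite the first term with the identity
\[
\ip p{Np}=\tfrac12\|p\|^2-\tfrac14\bigl(\|Mp\|^2+\|M^*p\|^2\bigr)+\tfrac14\bigl(\|Np\|^2+\|N^*p\|^2\bigr).
\]
By Young's inequality and $|\eta|/k\le k$, the second and third terms add up to at least $-\frac14(\|Np\|^2+\|N^*p\|^2)-2k^2\|w\|^2$. The fourth is at least $-\frac52k^2\|w\|^2$. Since $\lambda\nu^2-\frac92k^2\ge\frac12$, we obtain
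\[
\ip{\cL z}z\le-\tfrac12\|z\|^2+\tfrac14\bigl(\|Mp\|^2+\|M^*p\|^2\bigr).
\]
The operators $z\mapsto Mp$ and $z\mapsto M^*p$ have Hilbert--Schmidt norm $\|M\|_{\HS}$. Hence, for every orthonormal pair $z_1,z_2$,
\[
\ip{\cL z_1}{z_1}+\ip{\cL z_2}{z_2}\le-(1-q^2).
\]
By Lemma~\ref{lem:criterion}, $F$ contracts areas at rate $1-q^2$.

\textbf{Strong convergence and estimates.} Apply Proposition~\ref{prop:flow} after the time change $t\mapsto t/(\lambda\nu)$. If $\|z(t)\|\to\infty$, then $\|x(t)\|+\|\dot x(t)\|\to\infty$, because $z$ is a Lipschitz function of $(x,\dot x)$. Otherwise $z(t)$ converges strongly to a zero of $F$, $\dot z(t)\to0$, and $\dot z\in L^2$. At a zero of $F$ we have $x=S(x)$. Since $\dot x=\dot p+k\dot w$ and $\T_{\lambda,\gamma}(x)=-\nu\dot p$, this proves (i) and (ii). The convergence of the measures follows from Assumption~\ref{as:m}.

\textbf{Boundedness.} Under either hypothesis of (iii) there is a constant $C$ such that
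\[
\|S(x)\|\le\frac{\|x\|}{1+\gamma\mu}+C\qquad\text{for all }x .
\]
Indeed, $S$ takes values in $\dom A$, and $(1+\gamma\mu)\|S(x)-S(0)\|\le\|x\|+\gamma\beta\W(\mm_x,\mm_0)$. Put $y=x-S(x)$, so that $2\ip yx=\|x\|^2-\|S(x)\|^2+\|y\|^2$. Using $|k+\eta/k|\le2k$ and Young's inequality, we get
\begin{align*}
\ip{F(z)}z&=-\ip yx+\Bigl(k+\frac\eta k\Bigr)\ip yw-\lambda\nu^2\|w\|^2\\
&\le-\tfrac12\bigl(\|x\|^2-\|S(x)\|^2\bigr)-3k^2\|w\|^2 .
\end{align*}
The right-hand side is negative when $\|z\|$ is large. Hence every trajectory is bounded.
\end{proof}

The theorem transfers to vanishing damping, with the time scaling of \cite{BH}.

\begin{corollary}[Vanishing damping]\label{cor:avd}
Suppose that Assumptions~\ref{as:A}--\ref{as:m} hold, together with \eqref{eq:H1} or \eqref{eq:H2}. Let $\alpha>1$ and $\lambda(\alpha-1)^2\ge5$. Then every bounded solution of
\[
\ddot x(t)+\frac\alpha t\dot x(t)+\T_{\lambda t^2,\gamma}(x(t))=0,\qquad t\ge t_0>0,
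\]
converges strongly to an equilibrium, with $\|\dot x(t)\|=o(1/t)$ and $\int_{t_0}^\infty t\|\dot x(t)\|^2\dd t<\infty$. Under either hypothesis of Theorem~\ref{thm:conv}(iii), every solution is bounded.
\end{corollary}

\begin{proof}
The function $s\mapsto x(e^s)$ solves \eqref{eq:DIN} with $\nu=\alpha-1$ and $\omega=0$. If it is bounded, so is its derivative, by the equation for $w$ in \eqref{eq:F}. Now apply Theorem~\ref{thm:conv}.
\end{proof}

\begin{remark}
The scaling $\lambda t^2$ cannot be replaced by the scaling $\lambda t^3$ of \cite[Theorem~2]{SEF}. For $\cH=\R$, $A=\mu\Id$, $B=0$ and $\omega=0$, the equation would be $\ddot x+\frac\alpha t\dot x+\frac c{t^3}x=0$ with $c>0$. It has the Bessel solution $t^{(1-\alpha)/2}Y_{\alpha-1}(2\sqrt{c/t})$, which tends to a nonzero limit, while the only equilibrium is $0$. The convergence claim of that theorem thus fails as stated. We do not use it.
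\end{remark}

Contraction of areas also controls a discrete method.

\begin{corollary}[Dimension-free complexity]\label{cor:algo}
Suppose that Assumptions~\ref{as:A}--\ref{as:m} hold, together with \eqref{eq:H1} or \eqref{eq:H2}, and let $q<1$ be the corresponding constant in \eqref{eq:q}. Suppose that $R:=\diam(\dom A)<\infty$. Starting from $x_0\in\dom A$, define
\[
x_{n+1}=x_n+h\bigl(S(x_n)-x_n\bigr),\qquad h=\frac{1-q}{20}.
\]
Then
\[
\sum_{n\ge0}\|x_n-S(x_n)\|^2\le\frac{150\,R^2}{(1-q)^2}.
\]
\end{corollary}

\begin{proof}
In this proof $F:=S-\Id$. This field is $\ell$-Lipschitz with $\ell=\frac52$. If $M$ is as in Lemma~\ref{lem:planes} and $z_1,z_2$ are orthonormal, then $\sum_i\ip{Mz_i}{z_i}\le\sqrt2\|M\|_{\HS}\le2q$. By Lemma~\ref{lem:criterion}, $F$ contracts areas at rate $c=2(1-q)$. Put $\Lambda:=\ell/c\ge1$, $F_n:=F(x_n)$ and $\Sigma:=\sum_{n<N}\|F_n\|^2$.

Let $\Gamma$ be the closed polygon $x_0,\dots,x_N,x_0$. On the edge $[x_n,x_{n+1}]$ we have $\|F-F_n\|\le\ell h\|F_n\|$. This edge therefore contributes at least $h(1-\ell h)\|F_n\|^2$ to $\oint_\Gamma\ip F{\dd x}$, and at most $\ell h^2\|F_n\|^2$ to $\int\|F(\Gamma)\wedge\Gamma'\|$. The closing edge lies in the convex hull of $\dom A$, where $\|F\|\le R$, and its length is at most $R$. Lemma~\ref{lem:loop}, with $f=F$ and $g=\Id$, gives
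\[
h(1-\ell h)\Sigma-R^2\le2\Lambda(\ell h^2\Sigma+R^2).
\]
Since $3\Lambda\ell h=\frac{15}{32}<\frac12$, we obtain $\Sigma\le6\Lambda R^2/h=150R^2/(1-q)^2$.
\end{proof}

\begin{remark}[Arbitrary features, real outcomes]
The constant $4/\pi$ also applies when $\xi=(\xi',s)$ consists of features $\xi'$, whose law $\mathsf P$ does not depend on the decision, and a real outcome $s$. Let $C_x(\xi',\cdot)$ be the conditional distribution function of the outcome under $\mm_x$. Keep the monotonicity and cocoercivity assumptions. Suppose that $B(x,\cdot)$ is integrable for every $\mm_y$ and $\beta$-Lipschitz in $s$ only, and that
\[
\|C_x-C_y\|_{L^1(\mathsf P\otimes\dd s)}\le\tau\|x-y\| .
\]
This says that the conditional laws are $\tau$-Lipschitz for $\W$ on average. Integration by parts gives
\[
\B_{\mm_y}(x)-\B_{\mm_{y'}}(x)=\iint\partial_sB(x,\xi',s)\,(C_{y'}-C_y)(\xi',s)\,\dd s\,\dd\mathsf P(\xi').
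\]
Hence \eqref{eq:LipS} still holds, and the matrices that approximate $E$ in Step~1 of Lemma~\ref{lem:planes} have the form \eqref{eq:line}, with an integral in place of the sum. The proof of \eqref{eq:HS} is unchanged, and \eqref{eq:HS} implies $s_1+s_2\le\pi/2$. So Lemma~\ref{lem:planes} holds with the second value of $q$. For $\rho<4/\pi$ and bounded $\dom A$, the conclusions of Theorem~\ref{thm:conv} and of both corollaries follow, whatever the dimension of the features.
\end{remark}

\section{Periodic trajectories above the threshold}\label{sec:sharp}

We now show that $\rho_\star(\Xi)$ cannot be increased for any sample space, either by decreasing the step size or by adding damping.

\begin{theorem}\label{thm:sharp}
Let $\mu,\beta,\tau>0$ satisfy $\rho>\rho_\star(\Xi)$. There is $\gamma_0\in(0,\infty]$ with the following property. For all $\gamma\in(0,\gamma_0)$, $\lambda,\nu>0$ and $\omega\ge0$, there exist $A$, $B$ and $(\mm_x)$ on $\cH=\R^2$ such that:
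\begin{enumerate}[(i)]
\item Assumptions~\ref{as:A}--\ref{as:m} hold for every $\theta>0$, and all the $\mm_x$ are carried by one finite set;
\item \eqref{eq:DIN} has a nonconstant periodic trajectory.
\end{enumerate}
For the spaces in Proposition~\ref{prop:kappa}(i)--(iii) that have at least three points, one can take $\gamma_0=\infty$.
\end{theorem}

\begin{proof}
\textbf{Choice of the parameters.} Choose a finitely supported admissible pair $(\sigma,b)$ with feedback matrix $\diag(s_1,s_2)$, where $s_i\ge0$ and $\rho(s_1+s_2)>2$. For $r\in[0,1]$, put
\[
d_i(r):=\frac{1+r\gamma\beta\tau s_i}{1+\gamma\mu},\qquad H(r):=\frac{2d_1(r)d_2(r)}{d_1(r)+d_2(r)} .
\]
We have $H(0)<1$, and $H(1)=1+\gamma\mu\bigl(\frac\rho2(s_1+s_2)-1\bigr)+O(\gamma^2)$ as $\gamma\to0$. Choose $\gamma_0$ so that $H(1)>1$ for $\gamma<\gamma_0$. If $\kappa(\Xi)\Id$ is a limit of feedback matrices, we can arrange that $\rho s_1>1$ and $\rho s_2>1$. In that case $H(1)>1$ for every $\gamma$.

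For a frequency $\Omega>0$, set
\[
\zeta:=1+\lambda\,\frac{-\Omega^2+i\nu\Omega}{1+i\omega\Omega}.
\]
Since $\zeta\to1$ as $\Omega\to0$, we can fix $\Omega$ so small that $\re\zeta>0$ and $H(0)<|\zeta|^2/\re\zeta<H(1)$. Fix $r$ with $H(r)=|\zeta|^2/\re\zeta$, and write $d_i=d_i(r)$. Then $\re\zeta\le H(r)\le\frac12(d_1+d_2)$. So there is $a\ge0$ such that
\begin{equation}\label{eq:trdet}
\frac{d_1+d_2}{1+a^2}=2\re\zeta,\qquad\text{and consequently}\qquad\frac{d_1d_2}{1+a^2}=H(r)\re\zeta=|\zeta|^2 .
\end{equation}

\textbf{Construction.} Let $\mm_0$ be the uniform law on a finite set that carries all the $\sigma_v$. Let $P$ be the projection onto a disc centered at $0$, so small that $\mm_0+\tau\sigma_v\ge0$ for $v$ in the disc. With $\mathcal R$ the rotation by $\pi/2$, define
\[
\mm_x:=\mm_0+\tau\sigma_{P(x)},\qquad B(x,\xi):=-r\beta\Bigl(b(\xi)-\int b\,\dd\mm_0\Bigr),\qquad A:=\mu\Id+a\,\frac{1+\gamma\mu}\gamma\,\mathcal R .
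\]
These data satisfy (i), since $P$ is nonexpansive, $B$ does not depend on $x$, and $\mathcal R$ is skew-symmetric. On the disc, $S$ is the linear map $(\Id+a\mathcal R)^{-1}\diag(d_1,d_2)$. By \eqref{eq:trdet}, its trace is $2\re\zeta$ and its determinant is $|\zeta|^2$, so $\zeta$ is an eigenvalue.

Let $u\in\mathbb C^2$ be a corresponding eigenvector of small norm. The function $x(t)=\re(e^{i\Omega t}u)$ is periodic and nonconstant, and it stays in the disc. It solves \eqref{eq:DIN} because $-\Omega^2+i\nu\Omega+(1+i\omega\Omega)(1-\zeta)/\lambda=0$.
\end{proof}

\begin{remark}
For real-valued or categorical data with at least three values, the threshold is already sharp for minimization problems. Indeed, the proof of Proposition~\ref{prop:kappa} provides a finitely supported pair with $E=s\Id$ and $\rho s>1$. Identify $\R^2$ with $\mathbb C$, take $a=0$, and let $r$ be a complex number with $|r|\le1$. Near the origin, $S$ is then multiplication by $(1+r\gamma\beta\tau s)/(1+\gamma\mu)$, and this number can be any $\zeta$ close to $1$. The regularizer is $\frac\mu2\|x\|^2$ and the loss is linear in $x$.
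\end{remark}

\appendix

\section{Flows that contract areas}

In this appendix $F$ is an $\ell$-Lipschitz vector field on a real Hilbert space $\cZ$, and $(\Phi_t)$ is its flow.

\begin{lemma}\label{lem:criterion}
Suppose that for every surface $\varphi$, at almost every point, there is a bounded operator $\cL$ such that $D(F\circ\varphi)=\cL\,D\varphi$ and $\ip{\cL z_1}{z_1}+\ip{\cL z_2}{z_2}\le-c$ for all orthonormal pairs $z_1,z_2$. Then $F$ contracts areas at rate $c$.
\end{lemma}

\begin{proof}
Put $X(t,a):=\Phi_t(\varphi(a))$. For each $t$, apply the hypothesis to the surface $X(t,\cdot)$. For almost every $a$, the vectors $v_i=\partial_{a_i}X$ and $y_i=\partial_{a_i}(F\circ X)$ exist and satisfy
\[
\ip{y_1\wedge v_2+v_1\wedge y_2}{v_1\wedge v_2}\le-c\,\|v_1\wedge v_2\|^2 .
\]
Indeed, the left-hand side is $\|v_1\wedge v_2\|^2$ times the trace of the compression of $\cL$ to the span of $v_1,v_2$. By Fubini's theorem, for almost every $a$ the inequality holds for almost every $t$. Fix such a point $a$ at which $\varphi$ is differentiable. By dominated convergence we may differentiate $X(t,a)=\varphi(a)+\int_0^tF(X(s,a))\,\dd s$ in $a$. This shows that $v_i$ is locally Lipschitz in $t$, with $\dot v_i=y_i$. Gronwall's lemma gives $\|v_1\wedge v_2\|(t)\le e^{-ct}\|v_1\wedge v_2\|(0)$, and we integrate in $a$.
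\end{proof}

\begin{lemma}\label{lem:loop}
Suppose that $F$ contracts areas at rate $c$. Let $\Gamma:[0,1]\to\cZ$ be a closed Lipschitz curve, and let $f,g$ be Lipschitz maps from $\cZ$ to a common Hilbert space. Then
\[
\Bigl|\oint_\Gamma\ip f{\dd g}\Bigr|\le\frac2c\Lip(f)\Lip(g)\,I,\qquad I:=\int_0^1\|F(\Gamma(a))\wedge\Gamma'(a)\|\,\dd a .
\]
\end{lemma}

\begin{proof}
Green's formula extends to Lipschitz maps by mollification. For a surface $\varphi:Q\to\cZ$ it gives
\[
\oint_{\varphi|_{\partial Q}}\ip f{\dd g}=\int_Q\ip{\partial_1(f\circ\varphi)}{\partial_2(g\circ\varphi)}-\ip{\partial_2(f\circ\varphi)}{\partial_1(g\circ\varphi)} .
\]
The integrand is invariant under rotations of the coordinates, so at a given point we may assume that $\partial_1\varphi\perp\partial_2\varphi$. It follows that
\begin{equation}\label{eq:stokes}
\Bigl|\oint_{\varphi|_{\partial Q}}\ip f{\dd g}\Bigr|\le2\Lip(f)\Lip(g)\Area(\varphi).
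\end{equation}

Consider the cylinder $\varphi(t,a)=\Phi_t(\Gamma(a))$, $t\ge0$. The map $\Phi_t-\Id$ is $(e^{\ell t}-1)$-Lipschitz. Hence, as $t\to0$, $\partial_a\varphi=\Gamma'(a)+O(t)$ and $\partial_t\varphi=F(\Gamma(a))+O(t)$, uniformly almost everywhere. The strip $0\le t\le h$ thus has area $hI+O(h^2)$. The strip $jh\le t\le(j+1)h$ is its image under $\Phi_{jh}$, so its area is at most $e^{-cjh}(hI+O(h^2))$. Summing over $j$ and letting $h\to0$, we find that the whole cylinder has area at most $I/c$.

By \eqref{eq:stokes}, the integrals of $\ip f{\dd g}$ over $\Gamma$ and over $\Phi_t\circ\Gamma$ differ by at most $2\Lip(f)\Lip(g)I/c$. The second integral tends to $0$ as $t\to\infty$, again by \eqref{eq:stokes}: the curve $\Phi_t\circ\Gamma$ bounds the surface $(r,a)\mapsto\Phi_t(r\Gamma(a))$, $r\in[0,1]$, whose area tends to $0$.
\end{proof}

\begin{proposition}\label{prop:flow}
Suppose that $F$ contracts areas at rate $c$, and put $\Lambda:=\max\{1,\ell/c\}$. Let $z:[0,\infty)\to\cZ$ solve $\dot z=F(z)$. For $s<t$, write $d(s,t):=\|z(t)-z(s)\|$ and $D(s,t):=\diam z([s,t])$. Then:
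\begin{enumerate}[(i)]
\item $\int_s^t\|\dot z\|^2\le3\Lambda\,d(s,t)\bigl(\|\dot z(s)\|+\ell\,d(s,t)\bigr)$;
\item $D(s,t)\le400\Lambda^2\,d(s,t)$;
\item either $\|z(t)\|\to\infty$, or $z(t)$ converges strongly to a zero of $F$.
\end{enumerate}
\end{proposition}

\begin{proof}
After rescaling time we may assume that $\ell=1$. We may also assume that $z$ is not constant, so that $\dot z$ never vanishes. Let $\Gamma_{s,t}$ be the arc $z|_{[s,t]}$ closed by the chord from $z(t)$ to $z(s)$. Write $d=d(s,t)$, $D=D(s,t)$ and $v=\|\dot z(s)\|$.

\textbf{Integral estimate.} The field $F$ is tangent to the arc, and $\|F\|\le v+d$ on the chord. By Lemma~\ref{lem:loop},
\begin{equation}\label{eq:chord}
\Bigl|\oint_{\Gamma_{s,t}}\ip f{\dd g}\Bigr|\le2\Lambda\Lip(f)\Lip(g)\,d\,(v+d).
\end{equation}
Take $f=F$ and $g=\Id$. The arc contributes $\int_s^t\|\dot z\|^2$, and the chord contributes at most $d(v+d)$ in absolute value. This proves (i).

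\textbf{Short and long arcs.} Since $\|\ddot z\|\le\|\dot z\|$ almost everywhere, for $h\ge0$ we have
\[
e^{-h}v\le\|\dot z(s+h)\|\le e^hv,\qquad\|\dot z(s+h)-\dot z(s)\|\le(e^h-1)v .
\]
If $h=t-s\le\frac12$, then $D\le(e^h-1)v\le1.3\,hv$ and $d\ge(2h+1-e^h)v\ge0.7\,hv$. So $d>0$ and $D\le2d$.

If $t-s\ge\frac12$, then $\int_s^t\|\dot z\|^2\ge0.3\,v^2$. By (i), $v^2\le10\Lambda d(v+d)$, which forces $v\le11\Lambda d$. So again $d>0$, and \eqref{eq:chord} gives
\begin{equation}\label{eq:long}
\Bigl|\oint_{\Gamma_{s,t}}\ip f{\dd g}\Bigr|\le24\Lambda^2\Lip(f)\Lip(g)\,d^2\qquad\text{whenever }t-s\ge\tfrac12 .
\end{equation}

\textbf{The diameter is controlled by the chord.} Fix a compact time interval, and let $K$ be the supremum of $D/d$ over its subintervals. Suppose that $K>4$. By the previous step and by continuity, $K$ is attained at some pair $(s,t)$ with $t-s\ge\frac12$. From now on $d$ and $D=Kd$ refer to this pair.

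Choose $t'\in[s,t]$ with $\|z(t')-z(s)\|\ge D/2$. Let $r\in[s,t']$ satisfy $\|z(r)-z(s)\|\le D/4$. For every $r'\in[t',t]$ we have $D(r,r')\ge\|z(t')-z(r)\|\ge D/4$, and so, by the definition of $K$,
\begin{equation}\label{eq:sep}
d(r,r')\ge\frac D{4K}=\frac d4 .
\end{equation}
Consider the real-valued $1$-Lipschitz functions
\[
f:=\min\bigl\{\dist(\cdot,z([t',t])),\,d/4\bigr\},\qquad g:=\min\bigl\{\max\{\|\cdot-z(s)\|,\,d\},\,D/4\bigr\}.
\]
The function $f$ vanishes on $z([t',t])$, and $g$ is constant on the chord. On $[s,t']$, the function $g\circ z$ is locally constant where $\|z-z(s)\|>D/4$, and elsewhere $f\circ z=d/4$ by \eqref{eq:sep}. Therefore
\[
\oint_{\Gamma_{s,t}}f\,\dd g=\frac d4\Bigl(\frac D4-d\Bigr)=\frac{K-4}{16}\,d^2 .
\]
By \eqref{eq:long}, $K\le4+384\Lambda^2$. This proves (ii).

\textbf{Strong convergence.} Suppose that $\|z(t)\|$ does not tend to infinity. Then $z$ is bounded, by (ii) with $s=0$. Fix $\delta>0$. Let $t_0=0$, and let $t_{j+1}$ be the first time after $t_j$ at which $\|z(t)-z(t_j)\|=\delta$. We claim that this sequence is finite.

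Suppose that it is infinite. Then $t_j\to\infty$. Define a locally Lipschitz function by
\[
\vartheta(t):=j+\frac{\|z(t)-z(t_j)\|}\delta\qquad\text{for }t\in[t_j,t_{j+1}] .
\]
If $D(r,r')<\delta$, then $[r,r']$ contains at most one of the $t_j$, and so $|\vartheta(r)-\vartheta(r')|\le2D(r,r')/\delta$. Consequently, for all $r<r'$, the functions $\cos2\pi\vartheta$ and $\sin2\pi\vartheta$ change by at most $4\pi D(r,r')/\delta$ between $r$ and $r'$. By (ii), the formulas
\[
f(z(t)):=\cos2\pi\vartheta(t)-1,\qquad g(z(t)):=\sin2\pi\vartheta(t)
\]
define $L$-Lipschitz functions on the trajectory, with $L=1600\pi\Lambda^2/\delta$. Extend them to $\cZ$ with the same Lipschitz constant, by McShane's theorem.

Along $z|_{[0,t_N]}$ we have $\int f\,\dd g=\pi N$. Since $f(z(0))=0$, the chord contributes at most $L^2d(0,t_N)^2$ in absolute value. For large $N$, \eqref{eq:long} therefore gives
\[
\pi N\le25\Lambda^2L^2\,\|z(t_N)-z(0)\|^2 .
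\]
This contradicts the boundedness of $z$ and proves the claim.

Thus, for every $\delta>0$, the trajectory eventually stays in a ball of radius $\delta$. It is Cauchy, so it converges strongly to some $\bar z$. Finally $\dot z(t)\to F(\bar z)$, which forces $F(\bar z)=0$.
\end{proof}

\end{document}
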